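\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\appx}{Approx}

\begin{document}

\title[Kolmogorov--Arnold stability under continuous families]{Kolmogorov--Arnold stability under continuous families of re-parameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

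\begin{abstract}
Dzhenzher and Freedman proved that the Kolmogorov--Arnold representation (KA) survives any countable set of re-parameterizations of the hidden space, and asked about continuous families.
We show that with $4n+1$ hidden neurons KA survives every compact family, even an infinite-dimensional one, of homeomorphisms acting on the neurons separately.
The representation is exact, and the outer functions are equi-continuous over the family.
With the original $2n+1$ neurons we extend their theorem to a class of uncountable families, under a sharp size condition.
On the other hand, at every width some translation and almost every rotation destroy KA.
So the answer to their question about the entire homeomorphism group is negative.
\end{abstract}

\maketitle

\section{Introduction}

Hilbert's 13th problem asks whether functions of many variables can be assembled from functions of fewer variables.
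For continuous functions, Kolmogorov and Arnold (KA) found that univariate functions and addition suffice \cite{Arnold, Kolmogorov}.
Their formula was later read as a neural network with one hidden layer \cite{HN}: a fixed inner map sends the input to the hidden space, and only the outer function depends on the target.
Whether so delicate a construction says anything about real networks has long been disputed \cite{GP, Kurkova, KAN}.

Dzhenzher and Freedman \cite{DF} proposed to measure this delicacy by a game.
We are shown a family of homeomorphisms of the hidden space, and we choose the inner map.
An adversary then applies a member of the family, and we must repair the damage by changing the outer function alone.
They proved that we win against every countable family.
They could not pass to continuous families: as the adversary moves, the points at which the outer function is prescribed run into each other, and equi-continuity may be lost.

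In this paper we allow such collisions and count them.
If the adversary distorts each neuron separately, a suitable inner map leaves room for so few collisions that they do no harm, however many parameters the family has.
If the adversary may rotate the neurons into one another freely, no inner map helps.

\section{Background and statements}

Let $I:=[0,1]$, and let $n>1$ be an integer.
Functions are continuous unless stated otherwise.
They carry the sup-norm, and measures carry the total variation norm.
Outer functions are taken from the space $C_0(\R)$ of functions vanishing at infinity, so they are uniformly continuous.
Sets of homeomorphisms carry the topology of uniform convergence on compact sets.

A \emph{tuple} is a map $\phi\colon I\to\R^m$, and $m$ is the \emph{width}.
For weights $\gamma_1,\ldots,\gamma_n\in\R$ and a homeomorphism $h$ of $\R^m$ put
\[
  \Phi^h(x):=\sum_{i=1}^n\gamma_i\,h\bigl(\phi(x_i)\bigr)\in\R^m,
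  \qquad
  \appx(g,h):=\sum_{j=1}^m g\circ\Phi^h_j .
\]
We say that $\phi$ \emph{defeats} a set of homeomorphisms if for every $h$ in this set and every $f\colon I^n\to\R$ there is $g\in C_0(\R)$ with $f=\appx(g,h)$.
The main result of \cite[Theorem~2.1]{DF} says that for $m=2n+1$ and rationally independent weights every countable set is defeated by some $\phi\colon I\to I^{m}$.

Call the weights \emph{admissible} if their $2^n$ subset sums are pairwise distinct.
Rationally independent weights are admissible, and so are $1,2,\ldots,2^{n-1}$.
The condition is necessary, since otherwise two vertices of $I^n$ have the same image under $\Phi^h$.
Call a homeomorphism \emph{neuronwise} if it has the form $h(z)=(h_1(z_1),\ldots,h_m(z_m))$.
Here is our main result.

\begin{theorem}[proved in \S\ref{s:compact}]\label{t:compact}
Let $m\geq4n+1$, and let $\Kc$ be a compact set of neuronwise homeomorphisms of $\R^m$.
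\begin{enumerate}[label=\textup{(\alph*)}]
\item For any admissible weights, $\Kc$ is defeated by a tuple with strictly increasing $1$-Lipschitz coordinates.
\item There are tuples $\phi^1,\ldots,\phi^n$ such that for any $f\colon I^n\to\R$ and any $h^1,\ldots,h^n\in\Kc$ there is $g\in C_0(\R)$ with
\[
  f(x)=\sum_{j=1}^m g\Bigl(h^1_j\bigl(\phi^1_j(x_1)\bigr)+\ldots+h^n_j\bigl(\phi^n_j(x_n)\bigr)\Bigr)
  \qquad\text{for all }x\in I^n.
\]
\end{enumerate}
In both parts $g$ can be chosen to depend continuously on $f$ and on the homeomorphisms.
In particular, for fixed $f$ the outer functions are equi-continuous.
\end{theorem}

For example, $\Kc$ may consist of \emph{all} neuronwise $L$-bi-Lipschitz maps with $\norm{h(0)}\leq L$.
Then in (b) each of the $nm$ inner functions may be distorted independently of the others.
Already the linear distortions show that one choice of inner functions serves all systems of $nm$ weights with absolute values in $[1/L,L]$, with no arithmetic condition.

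The second theorem applies at the original width too, and contains \cite[Theorem~2.1]{DF}.
A family $(\theta^\tau)_{\tau\in T}$ of homeomorphisms of $\R^m$ is a \emph{Lipschitz family} if $T$ is a $\sigma$-compact metric space and the maps $(\tau,z)\mapsto\theta^\tau(z)$ and $(\tau,z)\mapsto(\theta^\tau)^{-1}(z)$ are Lipschitz on compact sets.

\begin{theorem}[proved in \S\ref{s:generic}]\label{t:generic}
Let $m=2n+q$ with $q\geq1$, and let the weights be admissible.
Let $\Hc$ be a countable set of arbitrary homeomorphisms of $\R^m$.
Let $(\theta^\tau)_{\tau\in T}$ be a Lipschitz family of neuronwise homeomorphisms, where $T$ has zero $q$-dimensional Hausdorff measure.
Then every tuple from a residual subset of $C(I,I^m)$ defeats
\[
  \{\theta^\tau\circ h:\ \tau\in T,\ h\in\Hc\}.
\]
The outer function can be chosen to depend continuously on $f$ and on the homeomorphism.
\end{theorem}

The theorem of Dzhenzher and Freedman is the case where $q=1$ and $T$ is a point.
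At the same width $2n+1$, one may now follow $h$ by any map $z\mapsto(e^{a_j}z_j+b_j)_{j}$ with $(a,b)$ in a prescribed $\sigma$-compact set of zero length.
Such a set may be dense and have Hausdorff dimension~$1$.
For larger $q$, one may follow $h$ by a smooth neuronwise action of a whole connected Lie group of dimension less than $q$.

The last theorem explains the hypotheses of the first two.

\begin{theorem}[proved in \S\ref{s:limits}]\label{t:limits}
Let $m\geq2$, and let $\Phi\colon I^n\to\R^m$ be any continuous map.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are $t\in\R^m$ with $\norm t\leq2m\norm\Phi$ and $x\neq y$ in $I^n$ such that, for every $g$, the function $\sum_j g(\Phi_j+t_j)$ takes equal values at $x$ and $y$.
\item There is $f\colon I^n\to\R$ such that, for almost every $A\in SO(m)$, the function $f$ is not of the form $\sum_j g_j\circ(A\Phi)_j$ with continuous $g_1,\ldots,g_m$.
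\item Let $m=2n+q$ with $q\geq 1$, and let the weights be admissible.
Let $\Hc$ be dense in the homeomorphism group of $\R^m$, and let $\theta^\tau$ be the translation by $\tau\in T:=[-1,1]^q\times\{0\}$.
Then no tuple defeats $\{\theta^\tau\circ h:\tau\in T,\ h\in\Hc\}$.
\end{enumerate}
\end{theorem}

Take $\Phi=\Phi^{\mathrm{id}}$. A rotation $A$ gives $\Phi^A=A\Phi$, and the translation by $\tau$ adds $(\sum_i\gamma_i)\tau$ to $\Phi$.
So by (a) the word `compact' cannot be removed from Theorem~\ref{t:compact}, nor can the tuple there be confined to the unit cube.
By (b) the word `neuronwise' cannot be removed, even if every neuron gets its own outer function.
By (c) `zero measure' cannot be relaxed to `finite measure' in Theorem~\ref{t:generic}.
Each of (a) and (b) answers \cite[Question~5.1]{DF}, on the entire homeomorphism group, in the negative.

\section{Proof of Theorem~\ref{t:compact}}\label{s:compact}

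By duality, we must show that a signed measure on $I^n$ cannot nearly cancel in all $m$ neurons at once.
A cancellation in a neuron comes from a linear relation between values of a distorted inner function.
We build a tuple whose increments live on widely separated scales.
After any permitted distortion, $k$ points then satisfy at most about $2k$ independent relations in all neurons together (Lemma~\ref{l:finite}).
Random sampling carries this count over to measures (Lemma~\ref{l:measure}).

Fix a finite set $\Gamma\subset\R$ containing $0$, a number $\eps_1\in(0,\frac12]$, and a nondecreasing, possibly discontinuous, function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$.
They will be specified at the end of the section.

In this section an interval is a nondegenerate closed subinterval of $I$.
Two intervals \emph{overlap} if they have a common interior point.
For $J=[t,t']$ write $\Delta_Ju:=u(t')-u(t)$.
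The \emph{gaps} of a finite set $P\subset I$ are the intervals between its consecutive points.

\textbf{The cells of generation $k\geq1$} are the intervals
\[
  \bigl[\,l(4m)^{-k},\,(l+1)(4m)^{-k}\,\bigr],\qquad 0\leq l<(4m)^k .
\]
Such a cell is \emph{blank} if $2m$ divides $l$.
Otherwise it is \emph{coloured}, and its colour is the distance from $l$ to $2m\mathbb Z$.
A cell of colour $j$ is called a \emph{$j$-cell}.
Thus in each generation single blank cells alternate with \emph{blocks} of $2m-1$ cells, coloured
\[
  1,2,\ldots,m-1,m,m-1,\ldots,2,1 .
\]
List all coloured cells as $E_1,E_2,\ldots$, generation by generation, and from left to right within a generation.

Let $\lambda$ be the law of $\sum_{k\geq1}\xi_k(4m)^{-k}$, where the $\xi_k$ are independent and uniform on $\{0,2m\}$.
For a coloured cell $E$, let $\lambda_E$ be the image of $\lambda$ under the increasing affine map of $I$ onto $E$.
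This probability measure has no atoms, and in every generation later than that of $E$ it is carried by blank cells.
Say that $E$ \emph{charges} an interval $J$ if $\lambda_E(J)>0$.
The preceding remarks give the following fact.
\begin{itemize}
\item[$(*)$] Among the coloured cells of generations $\leq k$, a cell $Z$ of generation $k$ can be charged only by the smallest one containing $Z$.
\end{itemize}

Next we choose the scales.
Consider all triples $(l,D,L)$ with $D\subset\Gamma^l$ and $L\subset\{1,\ldots,l\}$ such that the linear span of $D$ contains a nonzero vector supported in $L$.
For each of them \emph{mark} one such vector.
There are finitely many triples with $l\leq k$.
So there is a nondecreasing sequence $M(k)\geq1$ such that every marked vector $a$ with $l\leq k$ satisfies
\[
  \sum_s\abs{a_s}\leq M(k)\min_{a_s\neq0}\abs{a_s}.
\]
Choose positive $\eps_2,\eps_3,\ldots$ successively so that
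\begin{equation}\label{eq:scales}
  \eps_{e+1}\leq\eps_e/2
  \qquad\text{and}\qquad
  \omega\bigl(M(4nme)\,\omega(2\eps_{e+1})\bigr)<\eps_e .
\end{equation}
Define the tuple $\psi$ by
\[
  \psi_j(t):=\sum_{e:\ E_e\text{ is a }j\text{-cell}}\eps_e\,\lambda_{E_e}([0,t]).
\]
Each $\psi_j$ is continuous, and $\sum_j\psi_j(1)\leq2\eps_1\leq1$.
Each $\psi_j$ is strictly increasing, because every interval contains a $j$-cell.

\textbf{An interval $J$ is $j$-rigid} if it contains a $j$-cell $E$ such that no $j$-cell of an earlier generation charges $J$.
Such an $E$ is a \emph{witness}, and $e_j(J)$ denotes the least index of a witness.
Otherwise $J$ is \emph{$j$-loose}.
For a finite set $P\subset I$ let $b_j(P)$ be the number of its $j$-loose gaps.

\begin{lemma}\label{l:cells}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every interval is $j$-loose for at most two values of $j$. Hence $\sum_jb_j(P)\leq2\abs P$.
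\item If $P\subset P'$, then $b_j(P)\leq b_j(P')$.
\item If $J,J'$ are non-overlapping $j$-rigid intervals and $e:=e_j(J)<e_j(J')$, then $\Delta_J\psi_j\geq\eps_e$ and $\Delta_{J'}\psi_j\leq2\eps_{e+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k+1$ be the first generation in which $J$ contains a whole block.
If $k=0$, then $J$ is rigid for all colours.
Let $k\geq1$.
It suffices to find at most two exceptional colours such that every other colour $j$ has the following two properties:
\begin{itemize}[nosep]
\item no $j$-cell of a generation $<k$ charges $J$;
\item in generation $k$, either $J$ contains a $j$-cell, or $J$ overlaps no $j$-cell.
\end{itemize}
Indeed, $J$ then has a witness of generation $k$ in the first case, and of generation $k+1$ in the second.

Since $J$ contains no block of generation $k$, it overlaps at most one blank cell of this generation.
Suppose that it overlaps none.
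By $(*)$, no coloured cell of a generation $<k$ charges $J$.
At most two cells of generation $k$ overlap $J$ without being contained in it, and we declare their colours exceptional.

Now suppose that $J$ overlaps a blank cell $Z$ of generation $k$.
By $(*)$, at most one coloured cell of a generation $<k$ charges $J$.
Declare its colour exceptional.
Number the cells of each block adjacent to $Z$ by $1,\ldots,2m-1$, going away from $Z$.
On either side, the cell with number $p\leq m$ has colour $p$.
Let $p$ be the largest number of a cell overlapping $J$, or $p=0$ if there is none.
Then $J$ contains cells with all the numbers $1,\ldots,p-1$.
If $p>m$, these have all the colours.
If $p\leq m$, then in generation $k$ the interval $J$ contains cells of all colours $<p$ and overlaps no cell of a colour $>p$.
So only $p$ has to be added to the exceptional colours.

(ii) The union of two adjacent $j$-rigid intervals is $j$-rigid: of their two witnesses, take one whose generation is least.
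So when a new point divides a loose gap, at least one of the parts is loose.
Hence adding a point never decreases $b_j$.

(iii) The first inequality holds since $E_e\subset J$.
For the second, by \eqref{eq:scales} it suffices to show that any $j$-cell $E$ charging $J'$ has index greater than $e$.
Put $E':=E_{e_j(J')}$.
The generations of $E_e$, $E'$, $E$ form a nondecreasing sequence.
If they are not all equal, we are done.
If they are equal, then $E'$ lies to the right of $E_e$, so $J'$ lies to the right of $J$.
Since $E$ overlaps $J'$, it also lies to the right of $E_e$.
\end{proof}

A \emph{distorted copy} of $\psi$ is a tuple $v$ with increasing coordinates such that
\begin{equation}\label{eq:copy}
  \Delta_Jv_j\leq\omega(\Delta_J\psi_j)
  \quad\text{and}\quad
  \Delta_J\psi_j\leq\omega(\Delta_Jv_j)
  \qquad\text{for all }j\text{ and all intervals }J .
\end{equation}
In the next three lemmas $v$ is an arbitrary distorted copy.

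\textbf{A $j$-relation} is a nonzero right-continuous step function $c\colon\R\to\Gamma$ which vanishes outside $[0,1)$ and satisfies $\int c\,dv_j=0$.
Denote by $\partial c\subset I$ its finite nonempty set of jumps.
Listing jumps and values makes the set of $j$-relations a standard Borel space.
For a finite set $P\subset I$, let $r_j(P)$ be the dimension of the span of all $j$-relations with $\partial c\subset P$.

\begin{lemma}\label{l:finite}
For every finite $P\subset I$ and every $j$ we have $r_j(P)\leq b_j(P)+\frac{\abs P}{4nm}$.
\end{lemma}

\begin{proof}
Regard the relations with $\partial c\subset P$ as $\Gamma$-valued vectors indexed by the gaps of $P$.
Call a gap $J$ \emph{late} if it is $j$-rigid and $e_j(J)>\frac{\abs P}{4nm}$.
Different rigid gaps have different indices $e_j(J)$.
So at most $b_j(P)+\frac{\abs P}{4nm}$ gaps are not late.

If $r_j(P)$ exceeds this number, then the span of the relations contains a nonzero vector supported on the late gaps.
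Take the marked such vector $a$.
It satisfies $\sum_Ja_J\Delta_Jv_j=0$.
Among the gaps with $a_J\neq0$, let $J$ be the one with the least $e:=e_j(J)$.
Then $\abs P<4nme$.
By Lemma~\ref{l:cells}(iii) and \eqref{eq:copy}, every other gap $J'$ with $a_{J'}\neq0$ has $\Delta_{J'}v_j\leq\omega(2\eps_{e+1})$.
Hence $\Delta_Jv_j\leq M(4nme)\,\omega(2\eps_{e+1})$.
Now Lemma~\ref{l:cells}(iii), \eqref{eq:copy} and \eqref{eq:scales} give
\[
  \eps_e\leq\Delta_J\psi_j\leq\omega(\Delta_Jv_j)<\eps_e ,
\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{l:measure}
Let $\nu$ be a finite positive measure on $I$.
For $j=1,\ldots,m$ let $\pi_j$ be a finite positive measure on the $j$-relations such that
\begin{equation}\label{eq:load}
  \int\abs{\partial c\cap B}\,d\pi_j(c)\leq\nu(B)\qquad\text{for every Borel set }B\subset I .
\end{equation}
Then $\sum_j\norm{\pi_j}\leq\bigl(2+\frac1{4n}\bigr)\norm\nu$.
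\end{lemma}

\begin{proof}
Let $A$ be the countable set of atoms of $\nu$.
By discarding an arbitrarily small part of each $\pi_j$, we may assume that there are a finite set $A_0\subset A$ and an integer $Q$ with the following property:
for $\pi_j$-almost every $c$, we have $\partial c\cap A\subset A_0$, and the jumps of $c$ are more than $1/Q$ apart.
Write $\pi_j=\pi_j'+\pi_j''$, where $\pi_j'$ is the restriction to the relations with $\partial c\subset A_0$.

\emph{The atomic part.}
List the points of $A_0$ as $t_1,t_2,\ldots$ in order of nonincreasing $\nu$-mass.
Call $t_l$ a \emph{$j$-pivot} if some $j$-relation satisfies $t_l\in\partial c\subset\{t_1,\ldots,t_l\}$.
Every $j$-relation with $\partial c\subset A_0$ jumps at a $j$-pivot.
So by \eqref{eq:load}, $\norm{\pi_j'}$ is at most the total $\nu$-mass of the $j$-pivots.

For $u>0$ the set $P_u:=\{t\in A_0:\nu\{t\}>u\}$ is an initial segment of our list.
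Choose one relation as above for each $j$-pivot in $P_u$.
Their jumps form a triangular system, so they are linearly independent.
Thus $P_u$ contains at most $r_j(P_u)$ of the $j$-pivots.
By Lemmas~\ref{l:finite} and~\ref{l:cells}(i),
\begin{equation}\label{eq:atomic}
  \sum_j\norm{\pi_j'}\leq\int_0^\infty\sum_jr_j(P_u)\,du
  \leq\Bigl(2+\frac1{4n}\Bigr)\int_0^\infty\abs{P_u}\,du
  \leq\Bigl(2+\frac1{4n}\Bigr)\nu(A).
\end{equation}

\emph{The remaining part.}
Let $\nu''$ be the restriction of $\nu$ to $I\setminus A$, and let $N>0$.
Take a Poisson process of $j$-relations with intensity $N\pi_j''$.
That is, draw independent relations with law proportional to $\pi_j''$, their number being Poisson with mean $N\norm{\pi_j''}$.
Let $P_j$ be the set of all their jumps outside $A$.
By \eqref{eq:load}, $\E\abs{P_j}\leq N\norm{\nu''}$.

Almost surely every drawn relation has a jump outside $A$.
By \eqref{eq:load}, a fixed point outside $A$ is a jump with probability zero.
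So almost surely no two drawn relations share a jump outside $A$, and therefore the drawn relations are linearly independent.
Apply Lemma~\ref{l:finite} to $P_j\cup A_0$ and take expectations:
\begin{equation}\label{eq:sample}
  N\norm{\pi_j''}\leq\E\,b_j(P_j\cup A_0)+\frac{N\norm{\nu''}+\abs{A_0}}{4nm}.
\end{equation}

The sets $P_j$ depend on $j$, so Lemma~\ref{l:cells}(i) does not yet apply.
We compare them with a single random set.
Partition $I$ into consecutive pieces $I_1,\ldots,I_Q$ of length $1/Q$.
A gap of $P_j\cup A_0$ is a gap of some $P_j\cap I_s$, unless it has an end in $A_0$ or its ends lie in different pieces.
Hence
\[
  b_j(P_j\cup A_0)\leq\sum_sb_j(P_j\cap I_s)+2\abs{A_0}+Q .
\]
Each drawn relation has at most one jump in $I_s$.
By the restriction and mapping theorems for Poisson processes \cite[Chapter~2]{Kingman}, the set $P_j\cap I_s$ is therefore a Poisson process.
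By \eqref{eq:load}, its intensity is at most $N\nu''|_{I_s}$.
Let $P$ be a Poisson process on $I$ with intensity $N\nu''$.
Adding to $P_j\cap I_s$ an independent Poisson process with the missing intensity, we get a set distributed as $P\cap I_s$.
So $\E\,b_j(P_j\cap I_s)\leq\E\,b_j(P\cap I_s)$ by Lemma~\ref{l:cells}(ii).
Now Lemma~\ref{l:cells}(i) gives
\[
  \sum_j\sum_s\E\,b_j(P_j\cap I_s)\leq\sum_s\E\sum_jb_j(P\cap I_s)\leq2\,\E\abs P=2N\norm{\nu''}.
\]
Sum \eqref{eq:sample} over $j$, divide by $N$, and let $N\to\infty$.
We obtain $\sum_j\norm{\pi_j''}\leq(2+\frac1{4n})\norm{\nu''}$.
Together with \eqref{eq:atomic}, this proves the lemma.
\end{proof}

\begin{lemma}\label{l:dual}
Let $F_j(x)=d_j+\sum_{i=1}^n\gamma_{ij}\,v_j(\iota_i(x_i))$ for $j=1,\ldots,m$, where $d_j,\gamma_{ij}\in\R$ and $\iota_i\colon I\to I$.
Suppose that for all $j$ and all $x\neq y$ in $I^n$ the step function
\[
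  c_j^{x,y}:=\sum_{i=1}^n\gamma_{ij}\bigl(\mathbf 1_{[0,\iota_i(x_i))}-\mathbf 1_{[0,\iota_i(y_i))}\bigr)
\]
is nonzero and $\Gamma$-valued.
Then $\sum_j\norm{(F_j)_*\mu}\geq\frac12\norm\mu$ for every signed measure $\mu$ on $I^n$.
\end{lemma}

\begin{proof}
Assume that $\norm\mu=1$, and let $\mu=\mu^+-\mu^-$ be the Jordan decomposition.
Let $\sigma_j$ be the minimum of the measures $(F_j)_*\mu^+$ and $(F_j)_*\mu^-$.
Then $\norm{(F_j)_*\mu}=1-2\norm{\sigma_j}$.

Disintegrate $\mu^\pm$ into probability measures $\mu^\pm_{j,s}$ on the fibres $F_j^{-1}(s)$, and put
\[
  \widetilde\pi_j:=\int\mu^+_{j,s}\times\mu^-_{j,s}\,d\sigma_j(s).
\]
This measure on $I^n\times I^n$ has mass $\norm{\sigma_j}$, and its marginals are at most $\mu^+$ and $\mu^-$.
Since $\mu^+$ and $\mu^-$ are mutually singular, it is carried by the pairs with $x\neq y$ and $F_j(x)=F_j(y)$.
For such a pair $c_j^{x,y}$ is a $j$-relation, because $\int c_j^{x,y}\,dv_j=F_j(x)-F_j(y)$.
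Let $\pi_j$ be the image of $\widetilde\pi_j$ under $(x,y)\mapsto c_j^{x,y}$.

All jumps of $c_j^{x,y}$ are among the points $\iota_i(x_i)$, $\iota_i(y_i)$.
So \eqref{eq:load} holds for
\[
  \nu(B):=\sum_{i=1}^n(\mu^++\mu^-)\{x:\iota_i(x_i)\in B\},
\]
and $\norm\nu=n$.
By Lemma~\ref{l:measure},
\[
  \sum_j\norm{(F_j)_*\mu}=m-2\sum_j\norm{\pi_j}\geq m-2n\Bigl(2+\frac1{4n}\Bigr)\geq\frac12 . \qedhere
\]
\end{proof}

For $F\colon I^n\to\R^m$ define $S_F\colon C_0(\R)\to C(I^n)$ by $S_Fg:=\sum_jg\circ F_j$.

\begin{lemma}\label{l:select}
Let $\mathcal F\subset C(I^n,\R^m)$ and $C>0$.
Suppose that for all $F\in\mathcal F$ and $f\in C(I^n)$ the equation $S_Fg=f$ has a solution with $\norm g\leq C\norm f$.
Then it has a solution depending continuously on $(f,F)$.
\end{lemma}

\begin{proof}
The set $G(f,F)$ of all solutions is nonempty, closed and convex.
If $g\in G(f_0,F_0)$, then the distance from $g$ to $G(f,F)$ is at most $C\norm{f-S_Fg}$.
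This tends to $0$ as $(f,F)\to(f_0,F_0)$, so $G$ is lower semicontinuous.
By Michael's theorem \cite{Michael}, a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:compact}]
We use two consequences of compactness.
First, since the $h_j$ are monotone, $\abs{h_j(s)}\to\infty$ as $s\to\infty$ uniformly in $h\in\Kc$.
Second, for a compact segment $B\subset\R$ let $\omega_B(r)$ be the supremum of the larger of the numbers
\[
  \abs{s-s'},\qquad\abs{h_j(s)-h_j(s')}
\]
over all $j$, $h\in\Kc$ and $s,s'\in B$ for which the smaller one is at most $r$.
Then $\omega_B$ is finite and nondecreasing.
Since $\Kc\times B^2$ is compact and the $h_j$ are injective, $\omega_B(r)\to0$ as $r\to0$.

(a) By admissibility $\sum_i\gamma_i\neq0$.
So we can choose $a_1,\ldots,a_m$ successively in such a way that the compact sets $K_j:=\{(\sum_i\gamma_i)h_j(a_j):h\in\Kc\}$ are pairwise disjoint.
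Let $B$ contain all the segments $[a_j,a_j+1]$.
Put $\omega:=\omega_B$ and $\Gamma:=\{\sum_i\alpha_i\gamma_i:\alpha_i\in\{-1,0,1\}\}$.
Take $\eps_1$ so small that the closed neighbourhoods of the $K_j$ of radius $\omega(2\eps_1)\sum_i\abs{\gamma_i}$ are pairwise disjoint.
Construct $\psi$ from these data, and set $\phi_j:=a_j+\psi_j$.

Let $h\in\Kc$ and $F:=\Phi^h$.
The ranges of $F_1,\ldots,F_m$ lie in these neighbourhoods, so they are pairwise disjoint.
Choose signs $s_j$ so that the functions $v_j:=s_j\,h_j\circ\phi_j$ increase.
Then $v$ is a distorted copy of $\psi$, and $F$ has the form required in Lemma~\ref{l:dual}, with $\iota_i=\mathrm{id}$ and $\gamma_{ij}=s_j\gamma_i$.
The jump of $c_j^{x,y}$ at $t$ equals $\pm(\sum_{x_i=t}\gamma_i-\sum_{y_i=t}\gamma_i)$.
If $x\neq y$, this is nonzero for some $t$ by admissibility.
By the disjointness of the ranges and Lemma~\ref{l:dual}, the adjoint of $S_F$ satisfies
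\[
  \norm{S_F^*\mu}=\Bigl\lVert\sum_j(F_j)_*\mu\Bigr\rVert=\sum_j\norm{(F_j)_*\mu}\geq\tfrac12\norm\mu .
\]
By \cite[Theorem~4.13]{Rudin}, this inequality implies that the image under $S_F$ of the open unit ball contains the open ball of radius $\frac12$.
So every $f$ equals $S_Fg=\appx(g,h)$ for some $g$ with $\norm g\leq3\norm f$.
Lemma~\ref{l:select} gives a continuous choice of $g$.

Finally, $\chi:=\sum_j\psi_j/\sum_j\psi_j(1)$ is a homeomorphism of $I$, and the coordinates of $\phi\circ\chi^{-1}$ are strictly increasing and $1$-Lipschitz.
This tuple also defeats $\Kc$: apply the result just proved to $f(\chi(x_1),\ldots,\chi(x_n))$.

(b) Let $R$ bound $\abs{h_j}$ on $I$ for all $j$ and $h\in\Kc$.
Choose $a_1,\ldots,a_m$ so that the sets
\[
  \{h_j(s)+r:\ h\in\Kc,\ s\in[a_j,a_j+1],\ \abs r\leq nR\}
\]
are pairwise disjoint.
Let $B$ contain $I$ and all the $[a_j,a_j+1]$.
Construct $\psi$ from $\omega:=n\omega_B$, $\Gamma:=\{-1,0,1\}$ and $\eps_1:=\frac12$.
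Put
\[
  \iota_i(t):=\frac{i-1+t}n,\qquad
  \phi^1_j:=a_j+\psi_j\circ\iota_1,\qquad
  \phi^i_j:=\psi_j\circ\iota_i\quad(i>1).
\]
Given $h^1,\ldots,h^n\in\Kc$, the functions $F_j(x):=\sum_ih^i_j(\phi^i_j(x_i))$ have pairwise disjoint ranges.
Choose $\gamma_{ij}=\pm1$ so that $\gamma_{ij}h^i_j$ increases.
Let $v_j\colon I\to\R$ be a continuous function such that $v_j\circ\iota_i-\gamma_{ij}\,h^i_j\circ\phi^i_j$ is constant for each $i$.
Cutting an interval at the points $i/n$, we see that $v$ satisfies \eqref{eq:copy}.
The summands of $c_j^{x,y}$ are nonzero on disjoint sets, so $c_j^{x,y}$ is $\Gamma$-valued, and nonzero for $x\neq y$.
Thus Lemma~\ref{l:dual} applies, and we conclude as in (a).

In both parts, for fixed $f$ the chosen outer functions form a compact subset of $C_0(\R)$, so they are equi-continuous.
\end{proof}

\section{Proof of Theorem~\ref{t:generic}}\label{s:generic}

We use Kahane's category argument \cite{Kahane} in the coordinates twisted by $h$, as in \cite{DF}.
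The additional step is to bound the number of collisions and the error they cause.

Let $\norm f=1$, let $h\in\Hc$, and let $K\subset T$ be compact.
Denote by $U_{f,h,K}$ the set of $\phi\in C(I,I^m)$ such that for each $\tau\in K$ there is $g\in C_0(\R)$ with
\begin{equation}\label{eq:step}
  \norm g\leq\frac1m
  \qquad\text{and}\qquad
  \norm{f-\appx(g,\theta^\tau\circ h)}<1-\frac3{4m}.
\end{equation}

\begin{lemma}\label{l:open-dense}
The set $U_{f,h,K}$ is open and dense in $C(I,I^m)$.
\end{lemma}

\begin{proof}
For fixed $g$, condition \eqref{eq:step} is open in $(\phi,\tau)$.
Since $K$ is compact, $U_{f,h,K}$ is open.

For density it suffices to approximate a tuple $\phi^0$ with values in $(0,1)^m$.
The set $h((0,1)^m)$ is open.
So for small $\eta>0$, any tuple $u$ with $\norm{u-h\circ\phi^0}\leq2\eta$ gives a tuple $\phi:=h^{-1}\circ u\in C(I,I^m)$ as close to $\phi^0$ as we wish.

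For an integer $N$ and $j=1,\ldots,m$, the \emph{red intervals of rank $j$} are the components, possibly single points, of
\[
  I\setminus\bigcup_{s\equiv j\ (\mathrm{mod}\ m)}\Bigl(\frac sN,\frac{s+1}N\Bigr).
\]
A \emph{box of rank $j$} is a product of $n$ red intervals of rank $j$.
Red intervals or boxes of different ranks are regarded as different.
A point of $I$ misses the red intervals of at most one rank, so a point of $I^n$ misses the boxes of at most $n$ ranks.
Take $N$ so large that the coordinates of $h\circ\phi^0$ oscillate by less than $\eta$ on intervals of length $m/N$, and $f$ oscillates by less than $\frac1{4m}$ on each box.

Let $L$ be the total number of red intervals, and index the coordinates of $\R^L$ by them.
For a box $R=J_1\times\ldots\times J_n$ define the linear form $\ell_R(w):=\sum_i\gamma_iw_{J_i}$ on $\R^L$.
By admissibility, these forms are pairwise distinct and have the same nonzero sum of coefficients.
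So no two of them are proportional.
Forms of different ranks involve disjoint sets of variables.

For $p\in\R^L$ and $\tau\in K$ define $w^\tau\in\R^L$ by $w^\tau_J:=\theta^\tau_j(p_J)$, where $j$ is the rank of $J$.
We claim that almost every $p$ has the following property.
\begin{itemize}
\item[$(**)$] For no $\tau\in K$ do $q$ linearly independent forms of the kind $\ell_R-\ell_{R'}$ vanish at $w^\tau$.
\end{itemize}
Indeed, such $q$ forms define one of finitely many subspaces $V\subset\R^L$ of dimension $L-q$.
The corresponding bad $p$ form the image of $K\times V$ under a map which is Lipschitz on compact sets.
Cover $K$ by sets of diameters at most $\rho_k\in(0,1)$, with $\sum_k\rho_k^q$ arbitrarily small.
A unit cube of $V$ is covered by $O(\rho_k^{q-L})$ cubes of side $\rho_k$.
So the image of the product of $K$ with this unit cube has volume $O(\sum_k\rho_k^q)$, and is a null set.
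This proves the claim.

Choose $p$ satisfying $(**)$ such that $p_J$ is $\eta$-close to $h_j(\phi^0(\min J))$ for each red interval $J$ of each rank $j$.
Let $u_j$ equal $p_J$ on each red interval $J$ of rank $j$, and be linear in between.
Then $\norm{u-h\circ\phi^0}\leq2\eta$.
We show that $\phi=h^{-1}\circ u$ lies in $U_{f,h,K}$.

Fix $\tau\in K$ and put $F:=\Phi^{\theta^\tau\circ h}$.
Since $\theta^\tau$ is neuronwise, $F_j$ equals the constant $\ell_R(w^\tau)$ on each box $R$ of rank $j$.
Divide the boxes of all ranks into \emph{classes} according to this constant.
For each class, take the smallest segment containing all values of $f$ on the boxes of the class.
Define $g_0$ at the constant of the class to be the midpoint of this segment.
Extend $g_0$ to an element of $C_0(\R)$ of norm at most $1$.

Fix $x\in I^n$.
Let $R_j$ be the box of rank $j$ containing $x$, if there is one.
The error $\abs{f(x)-g_0(F_j(x))}$ is
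\begin{itemize}[nosep]
\item at most $2$ if $R_j$ does not exist, which happens for at most $n$ ranks;
\item less than $\frac1{4m}$ if all boxes in the class of $R_j$ contain $x$;
\item at most $1$ if the class of $R_j$ has a box $R_j'$ not containing $x$.
\end{itemize}

We check that the forms $\ell_{R_j}-\ell_{R_j'}$, for the ranks $j$ of the third kind, are linearly independent.
Suppose that $\sum_{j\in D}\alpha_j(\ell_{R_j}-\ell_{R_j'})=0$, where $D\neq\varnothing$ and all $\alpha_j\neq0$.
The term $\alpha_j\ell_{R_j}$ must cancel, so each $j\in D$ is the rank of some $R_k'$ with $k\in D$.
By counting, this $k$ is unique.
Then $\alpha_j\ell_{R_j}=\alpha_k\ell_{R_k'}$, so $R_j=R_k'$.
This is impossible, as $x\in R_j\setminus R_k'$.

These forms vanish at $w^\tau$.
So by $(**)$ there are at most $q-1$ ranks of the third kind.
Hence
\[
  \Bigl\lvert mf(x)-\sum_jg_0(F_j(x))\Bigr\rvert<2n+(q-1)+\frac14=m-\frac34 ,
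\]
and $g:=g_0/m$ satisfies \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:generic}]
Write $T$ as a union of compact sets $K_1,K_2,\ldots$.
Let $f_1,f_2,\ldots$ be dense in the unit sphere of $C(I^n)$.
By Lemma~\ref{l:open-dense}, the intersection of all $U_{f_k,h,K_l}$ is residual, and by Baire's theorem it is nonempty.
Take $\phi$ in it, and let $F=\Phi^{\theta^\tau\circ h}$ with $\tau\in T$ and $h\in\Hc$.

Given $f\neq0$, approximate $f/\norm f$ within $\frac1{4m}$ by some $f_k$.
This yields $g$ with $\norm g\leq\frac1m\norm f$ and $\norm{f-S_Fg}\leq(1-\frac1{2m})\norm f$.
Apply the same step to the remainder $f-S_Fg$, and continue.
The resulting series converges in $C_0(\R)$ to a solution of $S_Fg=f$ with $\norm g\leq2\norm f$.
Lemma~\ref{l:select} gives a continuous choice of the solution.
\end{proof}

\section{Proof of Theorem~\ref{t:limits}}\label{s:limits}

\begin{lemma}\label{l:cyclic}
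Let $u,u'\in\R^k$ have equal sums of coordinates.
Then there is $t\in\R^k$ with $t_k=0$ and $\norm t\leq k(\norm u+\norm{u'})$ such that $u+t$ and $u'+t$ differ by a cyclic shift of coordinates.
\end{lemma}

\begin{proof}
Put $t_k:=0$, and $t_j:=t_{j+1}+u'_{j+1}-u_j$ for $j<k$.
Then $u_j+t_j=u'_{j+1}+t_{j+1}$ for $j<k$.
Comparing the sums of coordinates gives $u_k+t_k=u_1'+t_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limits}]
(a) Since $n>1$, the function $\sum_j\Phi_j\colon I^n\to\R$ takes equal values at some $x\neq y$.
Apply Lemma~\ref{l:cyclic} to $\Phi(x)$ and $\Phi(y)$.

(b) We adapt Kaufman's proof \cite{Kaufman} of Marstrand's projection theorem.
If $\Phi$ is not injective, take any $f$ separating two points with the same image.
Otherwise $X:=\Phi(I^n)$ has topological dimension $n\geq2$.
Hence its $2$-dimensional Hausdorff measure is positive \cite[Chapter~VII]{HW}.
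By Frostman's lemma \cite[Theorem~8.8]{Mattila}, $X$ carries a probability measure $\sigma$ giving mass $O(r^2)$ to balls of radius $r$.
In particular, $\sigma$ has no atoms, and $\abs{z-w}^{-1}\in L^1(\sigma\times\sigma)$, where $\abs{\cdot}$ is the Euclidean norm.

Choose Borel functions $s_k\colon X\to\{\pm1\}$ with zero $\sigma$-integral on each half-open dyadic cube of side $2^{-k}$.
Put $\mu_k:=s_k\sigma$, so that $\norm{\mu_k}=1$.
Then $\iint\kappa\,d\mu_k\,d\mu_k\to0$ for every continuous $\kappa$ on $X\times X$, and by density for every $\kappa\in L^1(\sigma\times\sigma)$.
Therefore
\[
  \int_{S^{m-1}}\int_\R\abs{\widehat{\mu_k}(ta)}^2\,dt\,da
  =c_m\iint\frac{d\mu_k(z)\,d\mu_k(w)}{\abs{z-w}}\longrightarrow0 .
\]
For positive measures this equality is the Fourier formula for the energy \cite[Lemma~12.12]{Mattila}, written in polar coordinates.
It passes to $\mu_k^+-\mu_k^-$ by the parallelogram law.

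Pass to a subsequence whose $k$-th term makes the left-hand side at most $8^{-k}$.
Then $\sum_k4^k\int\abs{\widehat{\mu_k}(ta)}^2dt<\infty$ for almost every $a$.
Let $\mu_k^a$ be the image of $\mu_k$ under $z\mapsto\langle a,z\rangle$.
These measures are supported in one bounded segment.
So Plancherel's theorem and the Cauchy--Schwarz inequality give $2^k\norm{\mu_k^a}\to0$ for almost every $a$.
For almost every $A\in SO(m)$ this holds for all rows $a$ of $A$, and then
\[
  2^k\int\sum_jg_j\bigl((Az)_j\bigr)\,d\mu_k(z)\longrightarrow0
  \qquad\text{for all continuous }g_1,\ldots,g_m .
\]
By the uniform boundedness principle, there is $f_0\in C(X)$ for which $2^k\int f_0\,d\mu_k$ is unbounded.
Take $f:=f_0\circ\Phi$.

(c) A non-injective tuple defeats no homeomorphism, so let $\phi$ be injective.
Choose intervals $J_1,\ldots,J_{2n}\subset I$ whose images lie in pairwise disjoint closed Euclidean balls $B_1,\ldots,B_{2n}$.
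Let $\beta_l$ be an affine function on $\R^m$ equal to $-1$ and $1$ at the images of the two ends of $J_l$.
Define a linear surjection $\Pi\colon\R^m\to\R^{2n}$ by
\[
  \Pi z:=(z_1+\ldots+z_{q+1},\,z_{q+2},\ldots,z_m).
\]
Take $w\neq0$ in its kernel, and vectors $w_1,\ldots,w_{2n}$ which $\Pi$ maps to the standard basis.
The affine maps $A_l(z):=\beta_l(z)w_l+lw$ have pairwise disjoint images.

Fix a small $\eta>0$.
Approximate the maps $\eta A_l$ by orientation-preserving affine bijections, so closely that the images of the balls $B_l$ remain disjoint.
By the disc theorem \cite{Palais}, any two orientation-preserving smooth embeddings of a finite disjoint union of closed $m$-balls into $\R^m$ differ by a diffeomorphism of $\R^m$.
So one homeomorphism agrees with the $l$-th affine bijection on $B_l$ for every $l$.
By density, there is $h\in\Hc$ such that $h/\eta$ is as close as we wish to $A_l$ on each $B_l$.

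On the box of pairs $(x,y)\in J_1\times\ldots\times J_{2n}$, the map $\Pi(\Phi^h(x)-\Phi^h(y))/\eta$ is then uniformly close to
\[
  \bigl(\gamma_1\beta_1(\phi(x_1)),\ldots,\gamma_n\beta_n(\phi(x_n)),\,
  -\gamma_1\beta_{n+1}(\phi(y_1)),\ldots,-\gamma_n\beta_{2n}(\phi(y_n))\bigr).
\]
All $\gamma_i$ are nonzero, so its $l$-th coordinate has opposite signs on the $l$-th pair of opposite faces.
By the Poincar\'e--Miranda theorem it has a zero $(x,y)$, and clearly $x\neq y$.
Apply Lemma~\ref{l:cyclic} to the first $q+1$ coordinates of $\Phi^h(x)$ and $\Phi^h(y)$, and extend $t$ by zeros.
We get $t\in\R^q\times\{0\}$ of size $O(\eta)$ such that $\Phi^h(x)+t$ and $\Phi^h(y)+t$ differ by a permutation of coordinates.
For small $\eta$ the vector $\tau:=t/\sum_i\gamma_i$ lies in $T$.
Every function $\appx(g,\theta^\tau\circ h)$ then takes equal values at $x$ and $y$.
\end{proof}

\section{Related work and positioning}

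The game, and the theorems for countable families, are due to Dzhenzher and Freedman \cite{DF}.
The two parts of Theorem~\ref{t:compact} treat the two network forms of their Theorems~2.1 and~2.2.
Dzhenzher has since continued the subject in three directions:
\begin{itemize}[nosep]
\item in \cite{D-disc}, stability for continuous targets is shown to imply stability for arbitrary targets;
\item in \cite{D-bounded}, bounded translations are overcome approximately, in the uniform norm;
\item in \cite{D-random}, random translations with a singular law are overcome almost everywhere, with a Borel outer function.
\end{itemize}
In the last two papers the outer function does not depend on the translation, which we do not require.
Our representations hold exactly and everywhere, have continuous outer functions, and allow nonlinear adversaries.

Several of our tools are borrowed.
The study of superpositions through signed measures goes back to Sternfeld; see \cite{Sternfeld89}.
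Inner functions built from digits with rapidly decreasing weights appear in the work of Sprecher; see \cite{Sprecher, BG}.
Lipschitz inner functions were first obtained by Fridman \cite{Fridman}, and the change of variable which produces them here is Kahane's \cite{Kahane}.
The ranges of different neurons were moved apart against bounded translations in \cite{D-bounded}.
The construction of $\psi$ and the count of relations in Lemmas~\ref{l:cells}--\ref{l:measure} appear to be new.

Even without an adversary, width $2n+1$ is necessary \cite{Sternfeld85}.
We do not know whether the width in Theorem~\ref{t:compact} is optimal.
The number $4n+1$ comes from the two exceptional colours in Lemma~\ref{l:cells}(i).

\begin{question}
What is the least width, between $2n+1$ and $4n+1$, at which every compact set of neuronwise homeomorphisms can be defeated?
\end{question}

\section{Conclusions}

The equi-continuity problem raised in \cite{DF} has different answers for different adversaries.
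For a compact neuronwise family, the crossings of prescribed values are harmless at width $4n+1$, and the outer function can follow the adversary continuously.

For rotations the obstruction is real.
Let $\Hc$ be a countable dense subset of $SO(m)$, let $\phi$ defeat it, and take $f$ from Theorem~\ref{t:limits}(b).
Suppose that outer functions $g^h$ for $f$, $h\in\Hc$, were equi-continuous on a segment containing all hidden values.
Their oscillations on this segment would be uniformly bounded, and the equation $f=\appx(g^h,h)$ would then bound their values.
By the Arzel\`a--Ascoli theorem, $f$ would be representable after every rotation, contrary to its choice.
So for this target no choice of outer functions is equi-continuous.

\end{document}
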